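# POLYLOGARITHMICALLY MANY LINEAR SYSTEMS SOLVE SYMMETRIC POSITIVE DEFINITE ABSOLUTE VALUE EQUATIONS THAT CONTRACT IN A $p$-NORM, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized absolute value equation $Ax-B|x|=b$ when $A^{-1}B$ is symmetric positive semidefinite and $\|A^{-1}B\|_p\le\gamma<1$ for one fixed $p\ne2$. We prove that, in exact arithmetic, relative accuracy $\varepsilon$ is reached with a number of linear systems that is polynomial in $\log\frac{n}{(1-\gamma)\varepsilon}$. Each system has a matrix $A-BD$ with $D$ diagonal. Negative eigenvalues of $A^{-1}B$ down to $-\sigma>-1$ cost a further factor $(1-\sigma)^{-2}$. No sign pattern or diagonal dominance is assumed, and the matrices involved can be polynomially far from every H-matrix. The proof shows that contractivity in a single non-Euclidean $p$-norm makes the small and large components of any vector almost non-negatively correlated in the energy inner product.

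**Keywords** Generalized absolute value equations, linear complementarity problem, iteration complexity, accretive matrices.

**MSC(2010)** 65H10, 65Y20, 90C33.

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The choice $B=I$ gives the absolute value equation (AVE)

$$Ax-|x|=b.\tag{1.2}$$

Both are NP-hard in general and are closely related to the linear complementarity problem (LCP); see [9, 16].

Matrix splitting methods for these equations are usually analysed under a contraction condition. This is so for the SOR-like method [3, 11] and for the AOR-like method of Lin [13]. For a splitting $A=M-N$ and $p\in\{1,2,\infty\}$, Lin assumes that

$$\max\{1,\|N\|_p\}\big(\|M^{-1}\|_p+\|M^{-1}B\|_p\big)<1.$$

This gives $\|M^{-1}N\|_p+\|M^{-1}B\|_p<1$, and hence

$$\|A^{-1}B\|_p\le\gamma<1\tag{1.3}$$

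for some $\gamma$. Under (1.3) the solution $x^*$ exists and is unique. Each iteration costs a linear system, and the parameters are tuned to save iterations. The underlying question is therefore how many linear systems are needed under (1.3), especially when $\gamma$ is close to one.

The Picard iteration needs $O((1-\gamma)^{-1})$ systems per digit. If $A^{-1}B$ is symmetric positive semidefinite, acceleration [17] reduces this to $O((1-\gamma)^{-1/2})$, and interior point methods need $O(\sqrt n)$ [12]; see also [14] for recent work on Newton steps for LCPs. The generalized Newton method [15] stops within $n+1$ steps when $\|A^{-1}B\|_\infty<1/2$ [18]. Fixed points of general $p$-norm contractions can be approximated in polynomial time for even $p$ [7].

Sign structure gives more. Vladu [21] obtains $\widetilde O(n^{1/3})$ systems for LCPs with symmetric M-matrices, and Chen, Peng and Wang [4] treat graph Laplacians in nearly linear time by combinatorial methods.

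We show that neither a power of $n$ nor a power of $(1-\gamma)^{-1}$ is needed when $A^{-1}B$ is symmetric positive semidefinite and (1.3) holds for some $p\ne2$. For fixed $1<p<\infty$, $p\neq 2$, relative accuracy $\varepsilon$ is reached with

$$O\Big(\Big(\log\frac{4n}{(1-\gamma)\varepsilon}\Big)^{14+10p/|p-2|}\Big)$$

linear systems (Theorem 2.3). The cases $p=1,\infty$ reduce to $p=4$. Unlike in a stationary splitting, the matrices $A-BD$ of these systems change during the iteration. The exponent $p$ may be arbitrarily close to $2$, whereas at $p=2$ the class contains every strictly convex quadratic program over the orthant.

The main step is a truncation lemma (Lemma 2.2). It is an approximate form of the Beurling–Deny property [1], derived from one $p$-norm inequality instead of a sign pattern. We combine it with a multiplier iteration whose smoothing parameter *increases*. At each scale, this iteration either finds a good feasible step or extends a dual certificate to the next scale.

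Several tools are borrowed. The analytic family in Lemma 2.1 is that of complex interpolation [19] and nonlinear commutator estimates [10]. Our accretivity condition is the matrix form of $L^p$-dissipativity [5]. We also use exponential multipliers [20], box-constrained Newton steps [6] and reweighted least squares [8].

Section 2 gives the method and its analysis. Section 3 contains examples that describe the scope of the results, and Section 4 concludes.

**Notations.** Products, powers and functions of vectors are taken by components. We write $v^{\langle a\rangle}=\operatorname{sgn}(v)|v|^a$. An expression $v\,h(|v|)$ is zero in the components where $v$ is zero. For symmetric positive definite $H$, let $\|v\|_H^2=\bar v^{\mathrm T}Hv$. The symbol $\preceq$ denotes the semidefinite order. For $1<p<\infty$, a matrix $H$ is called *$p$-accretive* if

$$(v^{\langle p-1\rangle})^{\mathrm T}Hv\ge0\qquad\text{for all }v\in\mathbb R^n.$$

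Constants in $O(\cdot)$ depend only on $p$. Arithmetic is exact. An exponential, a power, or the root of the scalar equation (2.4) counts as one scalar operation.

## 2. Main results

Put $x=u-w$ and $|x|=u+w$. Under (1.3), GAVE (1.1) is equivalent to LCP$(q,\widetilde A)$:

$$u\ge0,\qquad w=\widetilde Au+q\ge0,\qquad u^{\mathrm T}w=0,\tag{2.1}$$

where $\widetilde A=(A+B)^{-1}(A-B)$ and $q=-(A+B)^{-1}b$. We shall precondition (2.1) by $\frac12(I-A^{-1}B)$. The central task is then of the form

$$\min_{u\ge0}\ f(u):=\tfrac12u^{\mathrm T}Hu+q^{\mathrm T}u.\tag{2.2}$$

Through Theorem 2.1, we fix $1<p<\infty$ with $p\ne2$, put $\beta=|1-2/p|$, and assume that

$$H\text{ is symmetric and }p\text{-accretive},\qquad\kappa^{-1}I\preceq H\preceq I,\qquad\|q\|_2\le1.\tag{2.3}$$

The minimizer of (2.2) is denoted by $u^*$.

We first define a truncation. The function

$$\chi(\zeta)=\frac1{1+\exp(1/\zeta-\zeta)}$$

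increases from $0$ to $1$ on $(0,\infty)$ and satisfies $\chi(\zeta)+\chi(1/\zeta)=1$. Let $c_0\ge1$ be the absolute constant of Lemma 2.1 below. For $t>0$ and $0<\delta\le1$, put

$$\nu=\frac{\delta}{6c_0},\quad\Lambda=1+\log\frac{\sqrt\kappa}{\nu},\quad T=t\Big(\frac\Lambda\nu\Big)^{1/\beta},\quad K(\delta)=2\Big(\frac\Lambda\nu\Big)^{1+2/\beta}.$$

Given $v\in\mathbb R^n$, let $y_j$ be the unique root of

$$y_j\big(1+|y_j/T|^\beta\big)=v_j.\tag{2.4}$$

Put $\rho_j=|y_j/T|^\beta$ and $z_j=\rho_jy_j$, so that $v=y+z$. The vector $s=\operatorname{Tr}(v;t,\delta)$ is defined by

$$s_j=\begin{cases}v_j,&\rho_j\le\nu/\Lambda,\\0,&\rho_j\ge\Lambda/\nu,\\y_j\,\chi\big(1/(\nu\rho_j)\big)+z_j\,\chi(\nu/\rho_j),&\text{otherwise}.\end{cases}\tag{2.5}$$

**Method 2.1** (Bounded Newton step).

Let $G$ be $H$ plus a non-negative diagonal matrix. Let $r\in\mathbb R^n$, $\tau>0$ and an integer $S\ge1$ be given. Put $\delta_2=1/(64S^2)$, $K_2=K(\delta_2)$ and $r^{(0)}=r$. For $i=0,\dots,S-1$, compute

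$$\begin{cases}W_i=\operatorname{diag}(|r^{(i)}|)/\tau,\qquad v^{(i)}=(G+W_i)^{-1}r^{(i)},\\ r^{(i+1)}=W_iv^{(i)},\qquad s^{(i)}=\operatorname{Tr}(v^{(i)};2\tau,\delta_2).\end{cases}$$

Return $d=(2SK_2)^{-1}\sum_is^{(i)}$.

For a tolerance $0<\varepsilon\le1$, define the following parameters in the order shown:

$$\begin{gathered}R_k=\frac{2^k\varepsilon}{16\sqrt{n\kappa}},\quad m=\Big\lceil\log_2\frac{2\kappa}{R_0}\Big\rceil,\quad\xi=\frac{\varepsilon}{32m},\quad\Theta=2^m\kappa,\quad\Gamma=2\log\frac{n\Theta}{\xi},\\
\delta_1=\frac1{8m},\quad K_1=K(\delta_1),\quad t_k=\frac{R_{k-1}}{K_1},\quad\tau_k=\frac{t_k}{\Gamma},\\
\eta=\sqrt{\frac{\xi}{n\kappa}},\quad Z=\frac{2\Theta}{\eta\tau_1^2},\quad S=\lceil\log_2(4Z^5)\rceil.\end{gathered}$$

At level $k$, the number $R_k$ is a search radius, $t_k$ a truncation threshold and $\tau_k$ a smoothing parameter.

**Method 2.2** (One sweep for (2.2)).

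Let $u\ge0$ satisfy $f(u)\le0$. Put $J(v)=f(u)-f(u+v)$ and $w^{(0)}=0$. For $k=1,\dots,m$, do the following.

1. Define
$$h_k(v)=\frac\xi n\sum_j\Big(\mathrm e^{(v_j-R_k)/\tau_k}+\mathrm e^{-(v_j+R_k)/\tau_k}\Big),$$
$$\Psi_k(v)=-J(v)+\sum_j\Big(\tau_kw_j^{(k-1)}+\frac\xi n\Big)\mathrm e^{-(u_j+v_j)/\tau_k}+h_k(v).$$

2. Start from $v=0$. While $\|\nabla\Psi_k(v)\|_\infty>\eta$, apply Method 2.1 with $G=\nabla^2\Psi_k(v)$, $r=-\nabla\Psi_k(v)$ and $\tau=\tau_k$, and replace $v$ by $v+d/3$.

3. With the final $v$, put
$$w_j^{(k)}=\Big(w_j^{(k-1)}+\frac{\xi}{n\tau_k}\Big)\mathrm e^{-(u_j+v_j)/\tau_k},\qquad\phi^{(k)}=v-\operatorname{Tr}(v;t_k,\delta_1).$$

Return the point $u^+$ with the smallest value of $f$ among $u$ and the points $u+\phi^{(k)}/2$, $1\le k\le m$.

We now prove the lemmas needed to analyse these methods.

**Lemma 2.1.** *Let $\varphi(\zeta)=\chi(\zeta)/\zeta$. There is an absolute constant $c_0\ge1$ such that, for every $v\in\mathbb R^n$:*

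(1) $v^{\mathrm T}Hv^{\langle1+\beta\rangle}\ge0$;

(2) $\|\,v|v|^{\mathrm i\theta}\|_H\le\mathrm e^{\pi|\theta|/(4\beta)}\|v\|_H$ *for all real* $\theta$;

(3) $\|\,v\,\varphi(c|v|^a)\|_H\le c_0\|v\|_H$ *for all $c>0$ and real $a$ with* $|a|\le\beta$.

**Proof.** For complex numbers $a$ and $y\ne0$, a rotation that makes $y$ positive shows that

$$\int_0^{2\pi}\operatorname{Re}(\mathrm e^{\mathrm i\theta}a)\,\big(\operatorname{Re}(\mathrm e^{\mathrm i\theta}y)\big)^{\langle p-1\rangle}d\theta=\operatorname{Re}(a\bar y)\,|y|^{p-2}\int_0^{2\pi}|\cos\theta|^pd\theta.$$

Apply accretivity to $\operatorname{Re}(\mathrm e^{\mathrm i\theta}y)$ for a vector $y\in\mathbb C^n$, and integrate over $\theta$. This gives

$$\operatorname{Re}\sum_j(Hy)_j\,\bar y_j|y_j|^{p-2}\ge0.\tag{2.6}$$

Consider

$$\psi(\zeta)=\sum_{v_iv_j\ne0}H_{ij}v_iv_j|v_i|^{\zeta}|v_j|^{-\zeta}.$$

This function is entire and bounded on vertical strips. It is even because $H$ is symmetric.

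If $\operatorname{Re}\zeta=1-2/p$ and $y=v|v|^{-\zeta}$, then $\bar y|y|^{p-2}=v|v|^\zeta$. Hence (2.6) gives $\operatorname{Re}\psi(\zeta)\ge0$ on this line. By evenness and the Phragmén–Lindelöf principle,

$$\operatorname{Re}\psi(\zeta)\ge0\qquad\text{for }|\operatorname{Re}\zeta|\le\beta.$$

Taking $\zeta=\beta/(2+\beta)$, with $v^{\langle1+\beta/2\rangle}$ in place of $v$, proves (1).

The map $\zeta\mapsto\exp(\mathrm i\pi\zeta/(2\beta))$ takes the open strip conformally onto the right half-plane. By Harnack's inequality, a non-negative harmonic function $F$ on that half-plane satisfies $F(r)\le\max\{r,1/r\}F(1)$ for $r>0$. Thus

$$\|\,v|v|^{\mathrm i\theta}\|_H^2=\psi(\mathrm i\theta)\le\mathrm e^{\pi|\theta|/(2\beta)}\psi(0),$$

which is (2).

The function $\varphi$ is holomorphic in the right half-plane. Indeed, there $\operatorname{Re}(1/\zeta-\zeta)=0$ forces $|\zeta|=1$, and then $|1/\zeta-\zeta|\le2<\pi$. On the sector $|\arg\zeta|\le\pi/3$ we have $|\varphi(\zeta)|=O(\min\{|\zeta|,1/|\zeta|\})$. Fourier inversion in $\log\zeta$ and a shift of the contour therefore give

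$$\varphi(\zeta)=\int_{\mathbb R}\widehat\varphi(\theta)\zeta^{\mathrm i\theta}d\theta\quad(\zeta>0),\qquad|\widehat\varphi(\theta)|=O(\mathrm e^{-\pi|\theta|/3}),$$

with absolute constants. By (2), assertion (3) holds for any $c_0\ge\max\{1,\int|\widehat\varphi(\theta)|\mathrm e^{\pi|\theta|/4}d\theta\}$. □

**Lemma 2.2** (Truncation). *Let $s=\operatorname{Tr}(v;t,\delta)$. Then:*

(1) *each $s_j$ lies between $0$ and $v_j$, and $s_j=v_j$ whenever $|v_j|\le t$;*

(2) $\|s\|_\infty\le K(\delta)t$;

(3) $s^{\mathrm T}H(v-s)\ge-\delta\|v\|_H^2$.

*Assertion* (3) *remains true when a non-negative diagonal matrix is added to $H$.*

**Proof.** The numbers $y_j$ and $z_j$ have the sign of $v_j$, and $|v_j|\le t$ implies $\rho_j\le\nu/\Lambda$. This proves (1). If $s_j\ne0$, then $\rho_j<\Lambda/\nu$, so

$$|s_j|\le|v_j|\le T(\Lambda/\nu)^{1/\beta}(1+\Lambda/\nu)\le K(\delta)t.$$

This proves (2).

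By Lemma 2.1 (1), $y^{\mathrm T}Hz\ge0$. Hence $\|y\|_H$, $\|z\|_H$ and $\|z-y\|_H$ are all at most $\|v\|_H$. Let $\tilde s$ be given by the third formula in (2.5) in every component. Then

$$\tilde s-y=\nu\,y\,\varphi(\nu/\rho)-\nu\,z\,\varphi(\nu\rho).$$

Since $\rho=|y/T|^\beta=|z/T|^{\beta/(1+\beta)}$, Lemma 2.1 (3) applies to both terms. It gives $\|\tilde s-y\|_H\le2c_0\nu\|v\|_H$.

If $\rho_j\ge\Lambda/\nu$, then $|\tilde s_j|\le\chi(1/\Lambda)|v_j|$. If $\rho_j\le\nu/\Lambda$, the same bound holds for $v_j-\tilde s_j=y_j\chi(\nu\rho_j)+z_j\chi(\rho_j/\nu)$. Since $\chi(1/\Lambda)\le\mathrm e^{1-\Lambda}=\nu/\sqrt\kappa$, we get

$$\|s-\tilde s\|_H\le\nu\|v\|_2/\sqrt\kappa\le\nu\|v\|_H.$$

Consequently $d=s-y$ satisfies $\|d\|_H\le3c_0\nu\|v\|_H=\frac\delta2\|v\|_H$, and

$$s^{\mathrm T}H(v-s)=y^{\mathrm T}Hz+d^{\mathrm T}H(z-y)-\|d\|_H^2\ge-\Big(\frac\delta2+\frac{\delta^2}4\Big)\|v\|_H^2.$$

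This proves (3). The last assertion follows from $s_j(v_j-s_j)\ge0$. □

The rest of the analysis uses accretivity only through Lemma 2.2.

**Lemma 2.3.** *Let $Q(z)=r^{\mathrm T}z-\frac12\|z\|_G^2$. The output of Method 2.1 satisfies $\|d\|_\infty\le\tau$ and*

$$\max_{\|z\|_\infty\le\tau}Q(z)\le8S^2K_2\,Q(d)+2^{-S}\tau\|r\|_1.$$

**Proof.** The bound on $d$ follows from Lemma 2.2 (2). Put

$$\alpha_i=(r^{(i)})^{\mathrm T}v^{(i)}=\|v^{(i)}\|_{G+W_i}^2,\qquad\alpha=\sum_{i<S}\alpha_i,\qquad a_i=\tau\|r^{(i)}\|_1.$$

By the Cauchy–Schwarz inequality,

$$a_{i+1}=\sum_j|r_j^{(i)}v_j^{(i)}|\le\sqrt{a_i\alpha_i}\le\frac{a_i+\alpha_i}2.$$

Thus $a_S\le2^{-S}a_0+\alpha/2$. Moreover,

$$r=r^{(i)}+G\sum_{l<i}v^{(l)}\qquad(0\le i\le S).\tag{2.7}$$

Taking $i=S$, we obtain for $\|z\|_\infty\le\tau$

$$Q(z)\le\frac12\Big\|\sum_iv^{(i)}\Big\|_G^2+a_S\le S\alpha+2^{-S}a_0.\tag{2.8}$$

It remains to bound $Q(d)$ from below. The vector $v^{(i)}$ maximizes $Q_i(z)=(r^{(i)})^{\mathrm T}z-\frac12\|z\|_{G+W_i}^2$, with value $\alpha_i/2$. We can write

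$$Q_i(z)=-\frac12\|z\|_G^2+\sum_j\frac{|r_j^{(i)}|}{2\tau}\Big(\tau^2-\big(z_j-\tau\operatorname{sgn}r_j^{(i)}\big)^2\Big).$$

Truncation changes only components of modulus greater than $2\tau$, and moves them towards zero. So it does not decrease the last sum. Lemma 2.2 (3) gives $\|s^{(i)}\|_G^2\le(1+2\delta_2)\|v^{(i)}\|_G^2\le2\alpha_i$. Therefore

$$Q_i(s^{(i)})\ge\big(\tfrac12-\delta_2\big)\alpha_i.$$

By strong concavity of $Q_i$, this implies $\|v^{(i)}-s^{(i)}\|_G^2\le2\delta_2\alpha_i$. Now (2.7) yields

$$\begin{aligned}Q\Big(\sum_is^{(i)}\Big)&=\sum_i\Big((r^{(i)})^{\mathrm T}s^{(i)}-\tfrac12\|s^{(i)}\|_G^2\Big)+\sum_{l<i}(v^{(l)}-s^{(l)})^{\mathrm T}Gs^{(i)}\\&\ge\big(\tfrac12-\delta_2-S\sqrt{\delta_2}\big)\alpha\ge\frac\alpha4.\end{aligned}$$

Since $Q$ is concave and $Q(0)=0$, we have $Q(d)\ge\alpha/(8SK_2)$. Inserting this in (2.8) proves the lemma. □

**Lemma 2.4.** *For each $k$, Step 2 of Method 2.2 ends after $O(S^3K_1K_2\Gamma)$ iterations. Moreover, $\tau_k\|w^{(k-1)}\|_1\le\Theta$, and the final $v$ satisfies $u_j+v_j\ge-t_k/2$ for all $j$.*

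**Proof.** Let $g=Hu+q$. Since $g^{\mathrm T}H^{-1}g=2f(u)+q^{\mathrm T}H^{-1}q\le\kappa$, we have

$$J(v)=-g^{\mathrm T}v-\tfrac12\|v\|_H^2\le\kappa/2,\qquad\|g\|_1\le\sqrt{n\kappa}.\tag{2.9}$$

We prove by induction that $\tau_k\|w^{(k-1)}\|_1\le(2^k-2)\kappa$. This is clear for $k=1$. Assume it for $k$, and let $X=\{v:\Psi_k(v)\le\Psi_k(0)\}$.

We have $\Psi_k(0)\le(2^k-2)\kappa+3\xi$ and $3\xi\le\kappa/2$. By (2.9), the sum of all exponential terms of $\Psi_k$ is therefore at most $(2^k-1)\kappa\le\Theta$ on $X$. Likewise $\Psi_k(0)-\min\Psi_k\le\Theta$. Each exponential has coefficient at least $\xi/n$, so its exponent is at most $\Gamma/2$. Thus, on $X$,

$$u_j+v_j\ge-t_k/2,\qquad\|v\|_\infty\le R_k+t_k/2\le2R_k.$$

Since $R_m\le4\kappa$ and $\tau_1\le R_0$, the quantities $r=-\nabla\Psi_k(v)$ and $G=\nabla^2\Psi_k(v)$ satisfy, on $X$,

$$\|r\|_1\le9n\kappa+\Theta/\tau_k\le Z,\qquad G_{jj}\le1+\Theta/\tau_k^2\le Z.$$

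Also $\Theta$, $\tau_k$, $1/\tau_k$ and $1/\eta$ are at most $Z$.

Consider an iteration starting at $v\in X$. Put $E=\Psi_k(v)-\min\Psi_k$ and $U=\max_{\|z\|_\infty\le\tau_k}Q(z)$. A step with $\|z\|_\infty\le\tau_k$ changes each exponential by a factor between $1/3$ and $3$. Taylor's formula gives

$$\tfrac13Q(z)\le\Psi_k(v)-\Psi_k(v+z/3),\qquad\Psi_k(v)-\Psi_k(v+z)\le3Q(z/3).\tag{2.10}$$

The first inequality implies $E\ge U/3$. In the second, let $z$ be the fraction $\tau_k/(4R_k)=1/(8K_1\Gamma)$ of the step to the minimizer of $\Psi_k$. Convexity then gives $U\ge E/(24K_1\Gamma)$.

Because the loop has not stopped, some $|r_j|$ exceeds $\eta$. A step of length $Z^{-2}$ in that coordinate shows that $U\ge Z^{-3}/2$. Hence $2^{-S}\tau_k\|r\|_1\le U/2$. Lemma 2.3 and (2.10) now give

$$\Psi_k(v)-\Psi_k(v+d/3)\ge\frac{U}{48S^2K_2}\ge\frac{E}{1152\,S^2K_1K_2\Gamma}.$$

So the iterates remain in $X$ and $E$ decreases geometrically. Initially $E\le Z$, and $E\ge Z^{-3}/6$ as long as the loop runs. Since $\log(6Z^4)=O(S)$, the iteration bound follows.

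Finally, $\tau_k\|w^{(k)}\|_1$ is part of the sum of exponential terms at the final $v$. It is thus at most $(2^k-1)\kappa$. As $\tau_{k+1}=2\tau_k$, the induction is complete. □

We can now state and prove the main theorems.

**Theorem 2.1.** *Assume* (2.3), *where $1<p<\infty$ and $p\ne2$. Let $0<\varepsilon\le1$ and $L=\log(4n\kappa/\varepsilon)$. The output of Method 2.2 satisfies $u^+\ge0$, $f(u^+)\le f(u)$ and*

$$f(u^+)-f(u^*)-\frac\varepsilon2\le\Big(1-\frac1{4m}\Big)\Big(f(u)-f(u^*)-\frac\varepsilon2\Big).\tag{2.11}$$

*Starting from $u=0$, repeated sweeps find $u\ge0$ with $f(u)-f(u^*)\le\varepsilon$ using $O(L^{13+10/\beta})$ linear systems. Their matrices are $H$ plus a non-negative diagonal matrix. The other work consists of $O(L^{13+10/\beta})$ products with $H$ and $O(nL^{13+10/\beta})$ scalar operations.*

**Proof.** We first check feasibility. Let $v$ be the final vector at level $k$. If $\phi_j^{(k)}<0$, then $v_j<-t_k$ by Lemma 2.2 (1). Lemma 2.4 gives

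$$u_j\ge|v_j|-t_k/2\ge|v_j|/2\ge|\phi_j^{(k)}|/2.$$

Thus every candidate $u+\phi^{(k)}/2$ is feasible. Put $J^+=f(u)-f(u^+)\ge0$. Concavity of $J$ gives

$$J(\phi^{(k)})\le2J(\phi^{(k)}/2)\le2J^+.\tag{2.12}$$

Next we show that $w^{(k)}$ bounds the possible decrease of $f$ within the radius $R_k$. Define

$$\mathcal L_k(z)=J(z)+(w^{(k)})^{\mathrm T}(u+z),\qquad V_k=\mathcal L_k(v)+3\xi\quad(k\ge1).$$

The gradient of $\mathcal L_k-h_k$ at $v$ is $r=-\nabla\Psi_k(v)$. The stopping rule gives $r^{\mathrm T}H^{-1}r\le\kappa n\eta^2=\xi$. By strong concavity,

$$(\mathcal L_k-h_k)(z)-(\mathcal L_k-h_k)(v)\le r^{\mathrm T}(z-v)-\tfrac12\|z-v\|_H^2\le\xi-\tfrac14\|z-v\|_H^2.$$

We have $h_k(v)\ge0$, and $h_k(z)\le2\xi$ when $\|z\|_\infty\le R_k$. Hence

$$\mathcal L_k(z)+\tfrac14\|z-v\|_H^2\le V_k\qquad\text{for }\|z\|_\infty\le R_k.\tag{2.13}$$

Taking $z=0$ shows that $\|v\|_H^2\le4V_k$. For $k=0$, put $V_0=\varepsilon/16$. Then (2.9) gives $\mathcal L_0(z)=J(z)\le V_0$ for $\|z\|_\infty\le R_0$.

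We now compare consecutive levels. Let $s=v-\phi^{(k)}$ and $y=u+v$. We claim that

$$(w^{(k)})^{\mathrm T}y\le(w^{(k-1)})^{\mathrm T}(u+s)+2\xi.\tag{2.14}$$

The terms $\xi/(n\tau_k)$ in the definition of $w^{(k)}$ contribute at most $\xi$, because $a\mathrm e^{-a}\le1$. For the other terms there are two cases.

* If $v_j\le t_k$, then $v_j\le s_j$. Thus $y_j\mathrm e^{-y_j/\tau_k}\le y_j\le u_j+s_j$.
* If $v_j>t_k$, then $u_j+s_j\ge0$ and $y_j>\Gamma\tau_k$. Thus $y_j\mathrm e^{-y_j/\tau_k}\le\tau_k\mathrm e^{-\Gamma/2}$. By Lemma 2.4, these indices contribute at most $\Theta\mathrm e^{-\Gamma/2}\le\xi$ in total.

This proves (2.14). Lemma 2.2 gives $\|s\|_\infty\le K_1t_k=R_{k-1}$, so $\mathcal L_{k-1}(s)\le V_{k-1}$. It also gives

$$J(v)=J(s)+J(\phi^{(k)})-s^{\mathrm T}H\phi^{(k)}\le J(s)+J(\phi^{(k)})+4\delta_1V_k.$$

Adding (2.14) and using (2.12), we obtain

$$V_k\le V_{k-1}+2J^++\frac{V_k}{2m}+5\xi.$$

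Let $V=\max_{0\le k\le m}V_k$. Summation yields $V\le\varepsilon/16+2mJ^++V/2+5m\xi$, and hence $V\le\varepsilon/2+4mJ^+$.

Every point with $f\le0$ has Euclidean norm at most $2\kappa$. As $u$ and $u^*$ are non-negative, $\|u^*-u\|_\infty\le2\kappa\le R_m$. By (2.13),

$$f(u)-f(u^*)\le\mathcal L_m(u^*-u)\le V\le\varepsilon/2+4mJ^+.$$

This is (2.11).

Since $f(0)-f(u^*)\le\kappa/2$, it suffices to perform $\lceil4m\log(\kappa/\varepsilon)\rceil=O(L^2)$ sweeps. By Lemma 2.4, each uses $O(mS^4K_1K_2\Gamma)$ linear systems. Finally,

$$m,\Gamma,S=O(L),\qquad K_1=O(L^{2(1+2/\beta)}),\qquad K_2=O(L^{3(1+2/\beta)}).$$

Multiplying these bounds gives the stated number of systems. Each gradient and each value of $f$ needs one product with $H$, and all remaining operations act by components. □

The next theorem uses $H$ as a preconditioner. The matrix of the LCP need not be symmetric or accretive in the $p$-norm.

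**Theorem 2.2.** *Let $H$ be as in* (2.3), *where $1<p<\infty$ and $p\ne2$. Suppose that, for some $\mu\ge1$ and all $v,z\in\mathbb R^n$,*

$$v^{\mathrm T}\widetilde Av\ge\|v\|_H^2,\qquad|z^{\mathrm T}\widetilde Av|\le\mu\|z\|_H\|v\|_H.\tag{2.15}$$

*For any $q\in\mathbb R^n$, let $u^*$ solve LCP$(q,\widetilde A)$. Let $0<\varepsilon\le1$ and $L=\log(4n\kappa\mu/\varepsilon)$. Then a vector $u\ge0$ with $\|u-u^*\|_2\le\varepsilon\|q\|_2$ can be computed with $O(\mu^2L^{14+10/\beta})$ linear systems of the kind in Theorem 2.1 and products with $H$ or $\widetilde A$.*

**Proof.** By homogeneity, assume that $\|q\|_2=1$. Let $F(u)$ be the projection of $u-\mu^{-2}H^{-1}(\widetilde Au+q)$ onto the orthant in the $H$-norm. Its fixed points are the solutions of the LCP. By (2.15), $F$ is a contraction in that norm with factor

$$\sqrt{1-\mu^{-2}}\le1-\frac1{2\mu^2}.$$

Also $\|u^*\|_H^2\le-q^{\mathrm T}u^*$, so $\|u^*\|_H\le\sqrt\kappa$.

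Iterate $F$ from zero, with feasible iterates and an error of at most $\varepsilon'=\varepsilon/(4\mu^2\sqrt\kappa)$ in the $H$-norm at each step. After $l$ steps,

$$\|u-u^*\|_H\le\sqrt\kappa\,\mathrm e^{-l/(2\mu^2)}+\frac{\varepsilon}{2\sqrt\kappa}.$$

Thus $\lceil2\mu^2\log(2\kappa/\varepsilon)\rceil$ steps suffice, and $\|u\|_H\le3\sqrt\kappa$ throughout.

The vector $F(u)$ solves (2.2) with the linear term $\mu^{-2}(\widetilde Au+q)-Hu$, whose Euclidean norm is at most $7\sqrt\kappa$. Divide this term by $7\sqrt\kappa$ and apply Theorem 2.1 with tolerance $(\varepsilon')^2/(98\kappa)$. At a feasible point, the objective gap is at least half the squared $H$-distance to the minimizer. Hence the rescaled output has error at most $\varepsilon'$. □

**Theorem 2.3.** *Let $1<p<\infty$, $p\ne2$ and $\beta=|1-2/p|$. Let $A$ be non-singular. Suppose that $C=A^{-1}B$ is symmetric and that*

$$\|C\|_p\le\gamma<1,\qquad C\succeq-\sigma I,\qquad0\le\sigma\le\gamma,$$

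*where $p$, $\gamma$ and $\sigma$ are given. Let $0<\varepsilon\le1$ and $L=\log\frac{4n}{(1-\gamma)\varepsilon}$. Then, for every $b$, a vector $x$ with $\|x-x^*\|_2\le\varepsilon\|x^*\|_2$ can be computed with*

$$O\big((1-\sigma)^{-2}L^{14+10/\beta}\big)$$

*linear systems whose matrices are $A-BD$, with $D$ diagonal and $-I\preceq D\preceq I$. The same bound holds for the number of products with $A$ and $B$, and $n$ times this bound holds for the other scalar operations.*

**Proof.** Put $H=\frac12(I-C)$. By Hölder's inequality,

$$(v^{\langle p-1\rangle})^{\mathrm T}Hv\ge\tfrac12(1-\gamma)\|v\|_p^p,$$

so $H$ is $p$-accretive. The eigenvalues of $C$ lie in $[-\sigma,\gamma]$. Hence $H$ satisfies (2.3) with $\kappa=2/(1-\gamma)$.

The matrix in (2.1) is $\widetilde A=2(I+C)^{-1}H$. It is symmetric, and $H\preceq\widetilde A\preceq\mu H$ with $\mu=2/(1-\sigma)$. So (2.15) holds.

Apply Theorem 2.2 with tolerance $\varepsilon/(2\mu^2)$, and put $x=u-(\widetilde Au+q)$. The vectors $u^*$ and $w^*=\widetilde Au^*+q$ are the positive and negative parts of $x^*$. Therefore $\|q\|_2\le2\mu\|x^*\|_2$, and

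$$\|x-x^*\|_2\le\|I-\widetilde A\|_2\|u-u^*\|_2\le\mu\cdot\frac{\varepsilon}{2\mu^2}\|q\|_2\le\varepsilon\|x^*\|_2.$$

For a diagonal $W\succeq0$, the system $(H+W)v=r$ is solved by

$$D=(I+2W)^{-1},\qquad(A-BD)v'=2Ar,\qquad v=Dv'.$$

A product with $H$ needs a system with $D=0$. A product with $\widetilde A$, and the computation of $q$, need a system with $D=-I$. Since $\mu\le\kappa$, all logarithms that occur are $O(L)$. □

Theorem 2.3 has the following consequence for AVE (1.2).

**Corollary 2.1.** *For each $p\in[1,\infty]\setminus\{2\}$ there is a constant $c_p$ with the following property. If $A$ is symmetric positive definite and $\|A^{-1}\|_p\le\gamma<1$, then AVE* (1.2) *can be solved to relative Euclidean accuracy $\varepsilon\in(0,1]$ with $O\big(\big(\log\frac{4n}{(1-\gamma)\varepsilon}\big)^{c_p}\big)$ linear systems, each with a diagonal shift of $A$ as its matrix.*

**Proof.** For $1<p<\infty$, take $B=I$ and $\sigma=0$ in Theorem 2.3. For $p=1$ or $\infty$, symmetry gives $\|A^{-1}\|_1=\|A^{-1}\|_\infty$. The Riesz–Thorin theorem then gives $\|A^{-1}\|_4\le\gamma$. □

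## 3. Examples

The examples in this section are analytical and describe the reach of the hypotheses.

**Example 3.1** (Linear complementarity problem). A symmetric diagonally dominant matrix with non-negative diagonal is a non-negative combination of the matrices $e_ie_i^{\mathrm T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathrm T}$. Since

$$(v_i\pm v_j)\big(v_i^{\langle p-1\rangle}\pm v_j^{\langle p-1\rangle}\big)\ge0,$$

it is $p$-accretive for every $p$. Thus Theorem 2.1 applies to positive definite matrices of this type. It also applies to symmetric H-matrices with positive diagonal, once a diagonal scaling to dominant form is given. In that case $\kappa$ refers to the scaled matrix.

**Example 3.2** (Far from all H-matrices). The results do not follow from Example 3.1 by preconditioning. Fix $1<p<\infty$. We show that there is $\lambda>1$ such that, for each $n=2^k+1$ with $k\ge1$, some symmetric positive definite $p$-accretive matrix $H$ has condition number $O(n^3)$ and satisfies

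$$G\preceq H\preceq\theta G\quad\Longrightarrow\quad\theta\ge\lambda^k/12\tag{3.1}$$

for every symmetric H-matrix $G$ with positive diagonal. The right side is a positive power of $n-1$, divided by $12$. The construction is a discrete Sobolev energy of order slightly above one; compare [2].

Consider vectors on the grid $\{j2^{-k}:0\le j\le2^k\}$. Let $\Delta_Iu$ be the increment of $u$ over a dyadic interval $I$. Define

$$E_l(u,v)=2^l\sum_{|I|=2^{-l}}\Delta_Iu\,\Delta_Iv,$$

$$\mathcal E=E_0+\sum_{l=1}^k\lambda^l(E_l-E_{l-1})=\lambda^kE_k-(\lambda-1)\sum_{l<k}\lambda^lE_l,$$

where $1<\lambda\le11/10$. If $I'$ and $I''$ are the halves of $I$, then

$$(E_{l+1}-E_l)(u,u)=2^l\sum_{|I|=2^{-l}}(\Delta_{I'}u-\Delta_{I''}u)^2.$$

So $\mathcal E$ is positive semidefinite. Let $H$ be the matrix of the form $\mathcal E(u,v)+u^{\mathrm T}v/n$. Its eigenvalues lie in $[1/n,\,4(2\lambda)^k+1]$.

To prove accretivity, put $v=u^{\langle p-1\rangle}$, $y=u^{\langle p/2\rangle}$, $z=y^{\langle1/2\rangle}$ and $c=1-\beta^2$. Then

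$$\Delta_Iu\,\Delta_Iv=c\int|a|^{-\beta}da\int|a|^{\beta}da,$$

with both integrals taken between the values of $y$ at the ends of $I$. It follows that

$$0\le\Delta_Iu\,\Delta_Iv-c(\Delta_Iy)^2\le C_p|\Delta_Iy|^{3/2}|\Delta_Iz|\tag{3.2}$$

for a constant $C_p$. The left inequality is Cauchy–Schwarz. For the right one, normalize the end values to $a$ and $a+1$. Both sides are continuous in $a$, and $|\Delta_Iz|>0$. As $|a|\to\infty$, the middle expression is $O(1/|a|)$, while $|\Delta_Iz|\sim\frac12|a|^{-1/2}$.

Put $T_l=2^l\sum_{|I|=2^{-l}}|\Delta_Iy|^{3/2}|\Delta_Iz|$ and $d_I=\Delta_{I'}y-\Delta_{I''}y$. There are two cases for an interval $I$ of length $2^{-l}$.

* If $|d_I|\le|\Delta_Iy|/10$, the increments of $y$ on the halves have the same sign and modulus at most $0.55|\Delta_Iy|$. The halves then contribute to $T_{l+1}$ at most $2(0.55)^{3/2}<5/6$ times the contribution of $I$ to $T_l$.
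* Otherwise, both increments have modulus at most $5.5|d_I|$. Since $|\Delta z|\le\sqrt{2|\Delta y|}$, the halves contribute at most $200\cdot2^ld_I^2$.

Hence

$$T_{l+1}\le\tfrac56T_l+200(E_{l+1}-E_l)(y,y),\qquad T_0\le\sqrt2\,E_0(y,y).$$

Since $5\lambda/6\le11/12$, summation gives $\sum_l\lambda^lT_l\le2400\,\mathcal E(y,y)$. By (3.2),

$$\mathcal E(u,v)\ge\big(c-2400\,C_p(\lambda-1)\big)\mathcal E(y,y).$$

This is non-negative for a choice of $\lambda>1$ that depends only on $p$. Thus $H-I/n$ is $p$-accretive, and so is $H$.

To prove (3.1), let $u_j=j2^{-k}$ and $\tilde u_j=2^{-k}(j\bmod2)$, and let $\mathbf 1$ be the vector of ones. Then

$$\|u\|_H^2\le2,\qquad\|\mathbf 1\|_H^2=1,\qquad\|\tilde u\|_H^2\ge\lambda^k.$$

The matrix $G$ is diagonally dominant after a symmetric diagonal scaling. So its quadratic form is a sum of terms $(av_i-a'v_j)^2$. Since $|\tilde u_i-\tilde u_j|\le|u_i-u_j|$ and all entries lie in $[0,1]$,

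$$|a\tilde u_i-a'\tilde u_j|\le|au_i-a'u_j|+2|a-a'|.$$

Therefore $\|\tilde u\|_G\le\|u\|_G+2\|\mathbf 1\|_G\le\sqrt2+2<\sqrt{12}$, which proves (3.1).

These matrices also give instances of Corollary 2.1. Let $\widehat H=H/\|H\|_2$ and $A=I+\widehat H$. Accretivity and Hölder's inequality give

$$\|A^{-1}\|_p\le\Big(1+\frac1{n\|H\|_2}\Big)^{-1}<1,$$

and $\frac12\widehat H\preceq I-A^{-1}\preceq\widehat H$.

**Example 3.3** (The Euclidean case). Every symmetric positive definite matrix is $2$-accretive, and Lemma 2.2 has no analogue for this class. Let

$$n=l^2+1,\qquad v=(l,1,\dots,1)^{\mathrm T},\qquad H=I-\frac{31}{64\,l^2}vv^{\mathrm T}.$$

Then $\kappa=32$ and $\|v\|_H^2=l^2/16$. Suppose that $s$ satisfies Lemma 2.2 (1) with $t=1$ and that $\|s\|_\infty\le l/2$. Then $v-s=ae_1$ with $l/2\le a\le l$, and

$$s^{\mathrm T}H(v-s)\le\frac{al}{32}-\frac{a^2}2\le-\frac{3l^2}{32}<-\|v\|_H^2.$$

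So any such truncation needs $K$ of order at least $\sqrt n$. This shows that the proof requires $p\ne2$. It is not a lower bound for other methods.

## 4. Conclusions

For GAVE (1.1) with $A^{-1}B$ symmetric positive semidefinite, contractivity in one $p$-norm with $p\ne2$ reduces the equation to polylogarithmically many linear systems. The same holds for symmetric $A^{-1}B$ whose spectrum stays away from $-1$, and for LCPs satisfying (2.15) with bounded $\mu$. Example 3.2 shows that these classes extend well beyond what H-matrix preconditioning can reach.

The results are complexity bounds in exact arithmetic. Their exponents and constants are large, no numerical experiments were performed, and no practical advantage is claimed. The case $p=2$ is not settled here. Neither is the general non-symmetric case of (1.3), nor the symmetric case with eigenvalues close to both $1$ and $-1$.

## References

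[1] A. Beurling and J. Deny, *Espaces de Dirichlet. I. Le cas élémentaire*, Acta Math., 1958, 99, 203–224.

[2] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 1991, 97, 351–360.

[3] C. Chen, D. Yu and D. Han, *Optimal parameter for the SOR-like iteration method on solving the system of absolute value equations*, arXiv:2001.05781.

[4] L. Chen, R. Peng and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, Proc. 62nd IEEE FOCS, 2021.

[5] A. Cialdea and V. Maz'ya, *Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients*, J. Math. Pures Appl., 2005, 84, 1067–1100.

[6] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, Proc. 58th IEEE FOCS, 2017.

[7] C. Daskalakis, G. Farina and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863.

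[8] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math., 2010, 63, 1–38.

[9] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, *An overview of absolute value equations: From theory to solution methods and challenges*, arXiv:2404.06319.

[10] T. Iwaniec and C. Sbordone, *Weak minima of variational integrals*, J. Reine Angew. Math., 1994, 454, 143–161.

[11] Y. Ke and C. Ma, *SOR-like iteration method for solving absolute value equations*, Appl. Math. Comput., 2017, 311, 195–202.

[12] M. Kojima, S. Mizuno and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 1989, 44, 1–26.

[13] W. Lin, *Sharp conditions of a new matrix splitting iteration method for generalized absolute value equation*, J. Appl. Anal. Comput., 2026, 16(1), 328–346.

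[14] H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815.

[15] O. L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., 2009, 3, 101–108.

[16] O. L. Mangasarian and R. R. Meyer, *Absolute value equations*, Linear Algebra Appl., 2006, 419, 359–367.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[18] M. Radons and S. M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520.

[19] E. M. Stein, *Interpolation of linear operators*, Trans. Amer. Math. Soc., 1956, 83, 482–492.

[20] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Program., 1993, 60, 1–19.

[21] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619.
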